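# Convergence of Oseen-type iterations for optimal control of Navier-Stokes equations beyond small data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pošta and Roubíček solved an optimal control problem for the steady Navier-Stokes equations by a sequence of linear-quadratic Oseen problems. They proved convergence when the weights in the cost, the target and the controls are all small. We treat large data on bounded Lipschitz domains in two and three dimensions. Without control constraints, one sufficiently large proximal term makes the whole sequence, started e.g. from rest, converge strongly to a critical point for every viscosity, all weights and every target. Still without constraints, the original iteration is itself a contraction at every viscosity once the tracking weight is large; in three dimensions the target then needs half a derivative. For convex constraints within the usual uniqueness range, an explicit proximal weight replaces the remaining smallness conditions: all cluster points are critical and, for a positive tracking weight and almost every target, the convergence is linear. An example shows that the original iteration can oscillate in this range. Arbitrary convex constraints are treated through a penalization.

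**Key Words.** Incompressible flow, steady state, Oseen linearization, proximal stabilization, Łojasiewicz-Simon inequality.

**AMS Subject Classification:** 49M05, 49K20, 35Q30, 76D55, 90C55.

## 1 Introduction

A steady viscous incompressible flow depends nonlinearly on the driving force and, at large Reynolds numbers, need not be determined by it. Its optimization is therefore a nonconvex problem, usually solved through a sequence of linear-quadratic ones. Newton's linearization leads to sequential quadratic programming and related second-order methods; for the evolution case see Hinze and Kunisch [1], and Hintermüller and Hinze [2]. Pošta and Roubíček [3] used Oseen's linearization instead, which keeps every subproblem strictly convex and uniquely solvable. Preconditioners for this iteration were developed by Pearson [4] and by Leveque and Pearson [5].

The problem in question is

$$
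(\mathcal P)\quad
\begin{cases}
\text{Minimize} & J(u,f):=\displaystyle\int_\Omega \frac\alpha2|u-u_d|^2+\frac\beta2|\operatorname{rot}u|^2+\frac12|f|^2\,dx\\
\text{subject to} & (u\cdot\nabla)u-\nu\Delta u+\nabla p=f,\quad \operatorname{div}u=0,\quad u|_{\partial\Omega}=0,\quad f\in\mathcal F_{\rm ad},
\end{cases}
$$

where $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain and $\mathcal F_{\rm ad}$ is closed and convex. The main result of [3], Proposition 2.4 there, says that the iteration is a contraction if $\alpha$, $\beta$, $u_d$ and $\mathcal F_{\rm ad}$ are all sufficiently small. We know of no later convergence theorem for it with large data. We prove the following.

- Without control constraints, add a sufficiently large $L^2$-proximal term in the velocity. Then the whole sequence converges to a critical point for **all** $\nu>0$, $\alpha,\beta\ge0$ and $u_d\in L^2$. The initial velocity can be any steady flow with an $L^2$ force (Proposition 2.4, case (B)).
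- Without control constraints, the **unmodified** iteration converges linearly to the global minimizer at every viscosity if $\alpha$ is large. For $n=3$ this requires half a derivative of the target (Proposition 3.1).
- If $\mathcal F_{\rm ad}$ only satisfies the uniqueness condition assumed throughout [3], an explicit proximal term in the control makes all cluster points critical for all $\alpha,\beta,u_d$. For $\alpha>0$ and almost every target, the whole sequence converges linearly (Proposition 2.4, case (A)). The term is not needed for the data of [3], but it cannot be omitted in general (Proposition 5.1).

For constraints outside the uniqueness range our result is weaker. Case (B) then applies to a penalized problem, and $(\mathcal P)$ is recovered along subsequences, up to a Fritz John alternative (Proposition 2.5). In general we do not claim that the critical points obtained are minimizers.

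The closest general theory is that of one-shot and single-loop methods, see Hamdi and Griewank [6], Fischer, Gauger and Kusch [7], and Dizon and Valkonen [8]. It presupposes a contractive solver for the state equation, and case (A) is in this spirit. In case (B) and in Section 3, the Oseen iteration for a fixed force need not be contractive, and there need not be a control-to-state mapping. Stability comes instead from the coupling of the state and adjoint equations. A related effect was found by Li, Hawkins, Rebholz and Vargun [9], who make the Picard iteration for the state equation converge by nudging it towards measurements of the solution.

Several tools are borrowed. The parameter-dependent norms are of the type used by Zulehner [10]. A Lagrangian corrected by squared increments serves as a Lyapunov function in Bolte, Sabach and Teboulle [11], and the finite-length argument follows Attouch, Bolte and Svaiter [12]. Genericity arguments for steady flows go back to Foias and Temam [13], and penalization of the state equation to Lions [14]. Global optimality is deduced from a bound on the adjoint state, as in Ahmad Ali, Deckelnick and Hinze [15].

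We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $L^2:=L^2(\Omega;\mathbb R^n)$. The space $V:=\{v\in W^{1,2}_0(\Omega;\mathbb R^n);\ \operatorname{div}v=0\}$ carries the scalar product $(\!(u,v)\!):=\int_\Omega\nabla u:\nabla v\,dx$ and the norm $\|v\|=|\operatorname{rot}v|$. We put $X:=V\times V$ and denote dual norms by $\|\cdot\|_*$. The form $b(u,v,w):=((u\cdot\nabla)v,w)$ satisfies, on $V$,

$$
b(u,v,w)=-b(u,w,v),\quad |b(u,v,w)|\le\|u\|_{L^4}\|v\|\,\|w\|_{L^4},\quad \|v\|_{L^4}^2\le C|v|^{2-n/2}\|v\|^{n/2}.\tag{1.1}
$$

Let $N_p$ be the norm of the embedding $W_0^{1,2}\subset L^p$, and let $N:=N_4^2$. The Stokes operator $A$ has eigenvalues $0<\mu_1\le\mu_2\le\dots$, and $H_m$ is the span of its first $m$ eigenfunctions. The projection $\Pi_m$ onto $H_m$ is orthogonal in $L^2$, $V$ and $V^*$. Finally, $\Pi$ is the $L^2$-projection onto the closure of $V$.

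## 2 The stabilized conceptual algorithm

Our basic assumptions, with $R_d$ arbitrary, are

$$
\nu>0,\quad\alpha,\beta\ge0,\quad |u_d|\le R_d,\quad \mathcal F_{\rm ad}\subset L^2\text{ nonempty, closed and convex}.\tag{2.1}
$$

Let $P$ be the $L^2$-projection onto $\mathcal F_{\rm ad}$. We abbreviate

$$
j(u):=\tfrac\alpha2|u-u_d|^2+\tfrac\beta2\|u\|^2,\quad q(u,v):=\alpha(u,v)+\beta(\!(u,v)\!),\quad a(\bar u;u,v):=\nu(\!(u,v)\!)+b(\bar u,u,v).
$$

For $\varepsilon\ge0$, let $(\mathcal P_\varepsilon)$ be the problem of minimizing $J(u,f)+\frac\varepsilon2|s|^2$, where the force in the state equation is $f+\varepsilon s$ with $f\in\mathcal F_{\rm ad}$ and $s\in L^2$. For $\varepsilon=0$ the variable $s$ is omitted, so $(\mathcal P_0)=(\mathcal P)$. Put $Gw:=Pw+\varepsilon w$. The first-order optimality system consists of $f=Pw$, $s=w$ and

$$
a(u;u,v)=(Gw,v),\qquad a(u;v,w)+b(v,u,w)+j'(u)v=0\qquad\forall v\in V.\tag{2.2}
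$$

Its solutions are called *critical points*. They are the zeros $x=(u,w)\in X$ of the derivative of

$$
\mathcal L(u,w):=j(u)+a(u;u,w)-\varphi(w)-\tfrac\varepsilon2|w|^2,\tag{2.3}
$$

where

$$
\varphi(w):=\max_{f\in\mathcal F_{\rm ad}}\big\{(w,f)-\tfrac12|f|^2\big\}=\tfrac12|w|^2-\tfrac12\operatorname{dist}(w,\mathcal F_{\rm ad})^2,\qquad\varphi'=P.
$$

The mapping $\mathcal L':X\to X^*$ is locally Lipschitz. It splits as $\mathcal L'=\mathcal T+\mathcal K$, where $\mathcal T(u,w):=(\beta Au+\nu Aw,\nu Au)$ is an isomorphism. By (1.1) and the compactness of $V\subset L^4$, the remainder $\mathcal K$ maps weakly convergent sequences to strongly convergent ones.

Fix $\rho,\sigma\ge0$. Given $(u_k,f_k,w_k)$, we solve

$$
(\mathcal P_{LQ})\quad
\begin{cases}
\text{Minimize} & J(u,f)+b(u,u_k,w_k)+\frac\rho2|u-u_k|^2+\frac\sigma2|f-f_k|^2+\frac\varepsilon2|s|^2\\
\text{subject to} & a(u_k;u,v)=(f+\varepsilon s,v)\ \ \forall v\in V,\qquad u\in V,\quad f\in\mathcal F_{\rm ad}.
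\end{cases}
$$

Since $a(u_k;v,v)=\nu\|v\|^2$, the state is a bounded linear function of $(f,s)$, and the reduced cost is strongly convex. The unique solution and its adjoint state form the next iterate. They are characterized, for all $v\in V$, by

$$a(u_k;u_{k+1},v)=(f_{k+1}+\varepsilon w_{k+1},v),\tag{2.4a}$$

$$a(u_k;v,w_{k+1})+b(v,u_k,w_k)+j'(u_{k+1})v+\rho(u_{k+1}-u_k,v)=0,\tag{2.4b}$$

$$f_{k+1}=P\big(w_{k+1}-\sigma(f_{k+1}-f_k)\big).\tag{2.4c}$$

For $\rho=\sigma=\varepsilon=0$ this is the iteration of [3]; the sign of the term $b(u,u_k,w_k)$ is the one matching the adjoint equation (2.9) there. The $\rho$-term only replaces $\alpha$ by $\alpha+\rho$ and $u_d$ by $(\alpha u_d+\rho u_k)/(\alpha+\rho)$, so it needs no new solver.

Put $x_k:=(u_k,w_k)$ and

$$
d_k:=u_k-u_{k-1},\quad e_k:=w_k-w_{k-1},\quad g_k:=f_k-f_{k-1},\quad \delta_k:=\|d_k\|+\|e_k\|+|g_k|.
$$

For $k\ge1$, (2.4) gives

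$$a(u_k;d_{k+1},v)-(g_{k+1}+\varepsilon e_{k+1},v)=-b(d_k,u_k,v),\tag{2.5a}$$

$$a(u_k;v,e_{k+1})+q(d_{k+1},v)+\rho(d_{k+1},v)=-\partial_u\mathcal L(x_k)v,\tag{2.5b}$$

$$
\begin{aligned}
\partial_u\mathcal L(x_k)v&=b(d_k,v,w_k)+b(v,d_k,w_k)+b(v,u_{k-1},e_k)-\rho(d_k,v),\\
\partial_w\mathcal L(x_k)v&=b(d_k,u_k,v)+(f_k-Pw_k,v),\qquad |f_k-Pw_k|\le\sigma|g_k|.
\end{aligned}\tag{2.6}
$$

Equation (2.5b) also holds for $k=0$. Although $\mathcal L$ is a saddle functional, it decreases along the iteration up to terms quadratic in the increments.

**Lemma 2.1** *Let $L_k:=J(u_k,f_k)+\frac\varepsilon2|w_k|^2+b(d_k,u_k,w_k)$. For $k\ge1$,*

$$
L_{k+1}+\rho|d_{k+1}|^2+(\sigma+\tfrac12)|g_{k+1}|^2\le L_k+b(d_{k+1},d_{k+1},w_{k+1})+b(d_{k+1}+d_k,u_k,e_{k+1}),\tag{2.7}
$$

$$
0\le L_k-\mathcal L(x_k)\le\tfrac12\sigma^2|g_k|^2.\tag{2.8}
$$

**Proof.** Write $d,e,g$ for the increments with index $k+1$. By convexity, $j(u_{k+1})-j(u_k)\le j'(u_{k+1})d$ and $\frac12|w_{k+1}|^2-\frac12|w_k|^2\le(w_{k+1},e)$. The variational inequality behind (2.4c), tested by $f_k$, gives

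$$
\tfrac12|f_{k+1}|^2-\tfrac12|f_k|^2\le(w_{k+1},g)-(\sigma+\tfrac12)|g|^2.
$$

By (2.5a) with $v=w_{k+1}$ and (2.4b) with $v=d$,

$$
j'(u_{k+1})d+(g+\varepsilon e,w_{k+1})=-\rho|d|^2-b(d,u_k,w_k)+b(d_k,u_k,w_{k+1}).
$$

Adding $b(d,u_{k+1},w_{k+1})-b(d_k,u_k,w_k)$ yields (2.7).

Next, put $\tilde w:=w_k-\sigma g_k$, so that $f_k=\varphi'(\tilde w)$. By (2.4a),

$$
L_k-\mathcal L(x_k)=\varphi(w_k)-(w_k,f_k)+\tfrac12|f_k|^2=\varphi(w_k)-\varphi(\tilde w)-(\varphi'(\tilde w),w_k-\tilde w).
$$

Now (2.8) follows because $\varphi$ is convex and $\varphi'$ is 1-Lipschitz. $\Box$

For large Reynolds numbers we shall assume

$$
\text{either}\quad \mathcal F_{\rm ad}=L^2\ \text{ and }\ \varepsilon=0,\qquad\text{or}\quad\varepsilon>0.\tag{2.9}
$$

Put $\gamma:=1$ in the first case and $\gamma:=\varepsilon$ in the second. Then $e=w-w'$ and $\Gamma=Gw-Gw'$ satisfy

$$
(\Gamma,e)\ge\gamma|e|^2,\qquad|\Gamma|\le(1+\varepsilon)|e|.\tag{2.10}
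$$

For $\lambda:=(\alpha+\rho)^{1/2}\ge1$ we define

$$
\|v\|_\lambda^2:=\|v\|^2+\lambda|v|^2,\qquad\|(u,w)\|_\lambda:=\|u\|_\lambda+\lambda^{-1}\|w\|_\lambda,\qquad\eta:=\lambda^{n/4-1}.
$$

Note that $\eta\to0$ as $\lambda\to\infty$. By (1.1), with $C$ independent of $\lambda$,

$$
|b(u,v,w)|=|b(u,w,v)|\le C\eta\,\|u\|_\lambda\|v\|\,\|w\|_\lambda.\tag{2.11}
$$

**Lemma 2.2** *Let $\bar u,d,e\in V$ and $\Gamma\in L^2$ satisfy (2.10) and, for all $v\in V$,*

$$
a(\bar u;d,v)-(\Gamma,v)=\ell_1(v),\qquad a(\bar u;v,e)+q(d,v)+\rho(d,v)=\lambda\ell_2(v).
$$

*Then $\|(d,e)\|_\lambda\le K(\|\ell_1\|_{\lambda,*}+\|\ell_2\|_{\lambda,*})$, where $K$ depends only on $\nu,\beta,\varepsilon$.*

**Proof.** Put $z:=e/\lambda$, $Z:=\|d\|_\lambda+\|z\|_\lambda$ and $Y:=\|\ell_1\|_{\lambda,*}+\|\ell_2\|_{\lambda,*}$. Test the equations by $z$ and $d/\lambda$, respectively, and subtract. The $a$-terms cancel, and

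$$
\gamma\lambda|z|^2+\lambda|d|^2\le YZ.
$$

Testing instead by $d$ and $z/\lambda$ gives

$$
\nu\|d\|^2\le(1+\varepsilon)\lambda|z||d|+YZ,\qquad\nu\|z\|^2\le\lambda|d||z|+\beta\|d\|\|z\|+YZ.
$$

These three inequalities, used in order, yield $Z^2\le KYZ$. $\Box$

To pass from subsequences to the whole sequence we need, at a critical point $x_*$ in a set $\mathcal B$, the inequality

$$
|\mathcal L(x)-\mathcal L(x_*)|^\theta\le C\|\mathcal L'(x)\|_*\qquad\text{for all }x\in\mathcal B\text{ near }x_*.\tag{2.12}
$$

**Lemma 2.3** *Let $\mathcal B\subset X$ be bounded and convex. Assume (2.9), or that $N\|u\|\le\kappa\nu$ on $\mathcal B$ with $\kappa<1$.*

*(i) If $\mathcal F_{\rm ad}$ is a closed affine subspace or a closed ball, then (2.12) holds at each critical point with some $\theta\in[\frac12,1)$.*

*(ii) If $\alpha>0$, there is $m$ such that, for every $u_d^0\in L^2$ and Lebesgue-almost every $u_d\in u_d^0+H_m$, (2.12) holds with $\theta=\frac12$ at all critical points in $\mathcal B$.*

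*(iii) Let $\varepsilon=0$, $\kappa<1$ and $\mathcal B=\{N\|u\|\le\kappa\nu,\ \|w\|\le W\}$. Suppose $2NWc_d^2<1$, where $c_d:=N_2/(\nu(1-\kappa))$. Then $\mathcal B$ contains at most one critical point, and (2.12) holds there with $\theta=\frac12$.*

**Proof.** (i) We use the Łojasiewicz-Simon inequality [16, Theorem 1]: if a real function on a Hilbert space is analytic near a critical point, and its Hessian there is Fredholm of index zero, then it satisfies (2.12) in a neighbourhood with some $\theta\in[\frac12,1)$.

For an affine subspace, $\mathcal L$ is a continuous cubic polynomial whose Hessian is $\mathcal T$ plus a compact operator, so the theorem applies. For a ball with centre $f_c$ and radius $r>0$ we have $\varphi(w)=\frac12|w|^2-\frac12(|w-f_c|-r)_+^2$. Thus $\mathcal L$ consists of two analytic pieces, each with such a Hessian. If $|w_*-f_c|=r$, then $x_*$ is critical for both pieces with the same value, and we take the larger exponent. Otherwise only one piece is relevant.

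(ii) Let $x,x'\in\mathcal B$ have difference $(d,e)$ and midpoint $(\bar u,\bar w)$, and put $\Gamma:=Gw-Gw'$. The differences of $\partial_w\mathcal L$ and of $\partial_u\mathcal L$ at these points are, respectively,

$$
\begin{aligned}
\ell_1(v)&=a(\bar u;d,v)+b(d,\bar u,v)-(\Gamma,v),\\
\ell_2(v)&=q(d,v)+a(\bar u;v,e)+b(v,\bar u,e)+b(d,v,\bar w)+b(v,d,\bar w).
\end{aligned}
$$

They do not depend on $u_d$. Since $P$ is firmly nonexpansive, $|\Gamma|^2\le(1+2\varepsilon)(\Gamma,e)$. For $\chi\ge0$ put $Y:=\|\ell_1\|_*+\|\ell_2+\chi d\|_*$ and $Z:=\|d\|+\|e\|$. Evaluating $(\ell_2+\chi d)(d)-\ell_1(e)$ and $\ell_1(d)$ gives

$$
\frac{|\Gamma|^2}{1+2\varepsilon}+\chi|d|^2\le YZ+2|b(d,\bar w,d)|,\qquad\nu\|d\|^2\le Y\|d\|+|\Gamma||d|+|b(d,\bar u,d)|.\tag{2.13}
$$

Both trilinear terms are at most $C\|d\|_{L^4}^2$. We add the inequalities and use (1.1) and Young's inequality. For a fixed large $\chi$ this gives $\|d\|^2+|\Gamma|^2\le CYZ$.

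Evaluating $\ell_2(e)$ gives

$$
\nu\|e\|^2\le C(Y+\|d\|)\|e\|+|b(e,\bar u,e)|.
$$

Under (2.9), the last term is at most $\frac\nu2\|e\|^2+C|\Gamma|^2$ by (1.1) and (2.10). In the other case it is at most $\kappa\nu\|e\|^2$. Hence $Z^2\le C(YZ+Y^2)$, that is, $Z\le CY$. Since $\|d-\Pi_md\|_*\le\|d\|/\mu_{m+1}$, we can fix $m$ so that

$$
Z\le C\big(\|\ell_1\|_*+\|\ell_2+\chi\Pi_md\|_*\big).
$$

Let $\mathcal L_0$ correspond to the target $u_d^0$, and define

$$
\xi(x):=\Pi_m(\partial_u\mathcal L_0(x)+\chi u),\qquad\zeta(x):=\big((I-\Pi_m)\partial_u\mathcal L_0(x),\ \partial_w\mathcal L_0(x)\big).
$$

The last estimate says that $x\in\mathcal B$ is a Lipschitz function of $(\xi(x),\zeta(x))$. Therefore $\Pi_m\partial_u\mathcal L_0(x)=\Psi(\xi(x),\zeta(x))$ on $\mathcal B$ with a Lipschitz function $\Psi$. We extend it componentwise to a Lipschitz mapping $H_m\times X^*\to H_m$. By Rademacher's theorem and the area formula [17], almost every $p\in H_m$ has the following property: $\Psi(\cdot,0)$ is differentiable, with an invertible derivative, at every preimage of $p$.

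Take such a $p$ and $u_d=u_d^0+p/\alpha$, so that $\partial_u\mathcal L=\partial_u\mathcal L_0-p$. At a critical point $x_*\in\mathcal B$ we have $\zeta(x_*)=0$ and $\Psi(\xi(x_*),0)=p$. For $x\in\mathcal B$ near $x_*$ it follows that

$$
|\xi(x)-\xi(x_*)|\le C|\Psi(\xi(x),0)-p|\le C\big(|\Psi(\xi(x),\zeta(x))-p|+\|\zeta(x)\|_*\big)\le C\|\mathcal L'(x)\|_*.
$$

Thus $\|x-x_*\|\le C\|\mathcal L'(x)\|_*$. As $|\mathcal L(x)-\mathcal L(x_*)|\le C\|x-x_*\|^2$, (2.12) holds with $\theta=\frac12$.

(iii) With $\chi=0$, (2.13) gives $|\Gamma|^2\le YZ+2NW\|d\|^2$ and $\|d\|\le c_d|\Gamma|+CY$. Since $2NWc_d^2<1$, we get $\|d\|^2\le C(YZ+Y^2)$. Estimating $e$ as above yields $\|x-x'\|\le C\|\mathcal L'(x)-\mathcal L'(x')\|_*$ on $\mathcal B$, which implies both claims. $\Box$

We come to the main result. Put $\kappa:=N\nu^{-2}\sup_{f\in\mathcal F_{\rm ad}}\|f\|_*$ and, if $\kappa<1$,

$$
q_0:=\alpha N_2^2+\beta,\qquad S:=\kappa q_0+\frac{\alpha NN_2R_d}\nu,\qquad\Lambda:=\frac{4N_2^2S}{\nu^2(1-\kappa)^4}.\tag{2.14}
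$$

**Proposition 2.4** *Let (2.1) hold, and consider the iteration (2.4) in either of the following cases.*

*(A) $\kappa<1$, $\varepsilon=\rho=0$ and $\sigma+\frac12>\Lambda$. The initial guess in $V\times L^2\times V$ is arbitrary.*

*(B) Condition (2.9) holds, $\sigma=0$ and $\rho\ge\rho_0$. The initial guess in $V\times L^2\times V$ satisfies $a(u_0;u_0,v)=(f_0,v)$ for all $v\in V$; for example, it is zero. Here $\rho_0$ is a finite threshold depending only on $\Omega,\nu,\alpha,\beta,R_d,\mathcal F_{\rm ad},\varepsilon$ and the initial guess.*

*Then the following hold.*

*(i) The sequence $(u_k,f_k,w_k)$ is relatively compact in $V\times L^2\times V$, we have $\sum_k\|\mathcal L'(x_k)\|_*^2<\infty$, and every cluster point is critical for $(\mathcal P_\varepsilon)$.*

*(ii) If $\mathcal F_{\rm ad}$ is a closed affine subspace, in particular $L^2$, or a closed ball, then $\sum_k\delta_k<\infty$. Hence the whole sequence converges.*

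*(iii) Let $\alpha>0$ and fix everything except $u_d$. There is $m$ such that, in each affine subspace parallel to $H_m$, the whole sequence converges R-linearly for almost every $u_d$ with $|u_d|\le R_d$.*

*(iv) In case (A) with $\Lambda<\frac12$, where $\sigma=0$ is allowed, the critical point is unique and the whole sequence converges to it R-linearly.*

**Proof.** In Steps 1 and 2 we find a closed set $\mathcal B$ as in Lemma 2.3, depending on $u_d$ only through $R_d$. We also find numbers $E_k$ and constants $c_0,C_0>0$ such that, for all large $k$,

$$
x_k\in\mathcal B,\qquad E_{k+1}+c_0\delta_{k+1}^2\le E_k,\qquad|E_k-\mathcal L(x_k)|\le C_0\delta_k^2.\tag{2.15}
$$

*Step 1: case (A).* Testing (2.4a) by $u_{k+1}$ shows that $N\|u_k\|\le\kappa\nu$ for $k\ge1$. Hence $\|j'(u_k)\|_*\le\nu S/N$. Testing (2.4b) by $w_{k+1}$ then gives $\|w_{k+1}\|\le\kappa\|w_k\|+S/N$ for $k\ge1$. Therefore $\limsup\|w_k\|\le W_0:=S/(N(1-\kappa))$. For $W\ge W_0$ define

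$$
c_e:=\frac{q_0+2NW}{\nu(1-\kappa)},\qquad\Lambda_W:=c_d^2(NW+2\kappa\nu c_e).
$$

Since $\kappa q_0\le S$, we have $\Lambda_{W_0}\le c_d^2(3+\kappa)S/(1-\kappa)^2\le\Lambda$. Fix $W>W_0$ with $\Lambda_W<\sigma+\frac12$, and with $\Lambda_W<\frac12$ if $\Lambda<\frac12$. Let $\mathcal B:=\{N\|u\|\le\kappa\nu,\ \|w\|\le W\}$.

For large $k$, testing (2.5a) by $d_{k+1}$ and (2.5b) by $e_{k+1}$ gives, with $t:=q_0/(q_0+2NW)$,

$$
\begin{aligned}
\|d_{k+1}\|&\le\kappa\|d_k\|+(1-\kappa)c_d|g_{k+1}|,\\
\|e_{k+1}\|&\le\kappa\|e_k\|+(1-\kappa)c_e\big(t\|d_{k+1}\|+(1-t)\|d_k\|\big).
\end{aligned}
$$

Write $y_k\preceq y_k'$ if $y_k\le y_k'+T_k-T_{k+1}$ for large $k$, where $T_k=c_1\|d_k\|^2+c_2\|e_k\|^2$ with some constants $c_1,c_2\ge0$. This relation is transitive and is preserved by nonnegative linear combinations. Clearly $\|d_k\|^2\preceq\|d_{k+1}\|^2$. By convexity of the square, the two recursions give

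$$
\|d_{k+1}\|^2\preceq c_d^2|g_{k+1}|^2,\qquad\|e_{k+1}\|^2\preceq c_e^2\|d_{k+1}\|^2.
$$

In particular, $\delta_{k+1}^2\preceq C|g_{k+1}|^2$. The trilinear terms in (2.7) are together at most

$$
NW\|d_{k+1}\|^2+\kappa\nu\Big(\frac{c_e}2\|d_{k+1}\|^2+\frac{c_e}2\|d_k\|^2+\frac1{c_e}\|e_{k+1}\|^2\Big)\preceq\Lambda_W|g_{k+1}|^2.
$$

Hence $L_{k+1}-L_k+c_0\delta_{k+1}^2\preceq0$ for some $c_0>0$. With the corresponding $T_k$ and with (2.8), the numbers $E_k:=L_k+T_k$ satisfy (2.15).

*Step 2: case (B).* Let $\rho\ge\max(\alpha,1)$, so that $\lambda^2/2\le\rho\le\lambda^2$. Note that $f_k=Pw_k$ for $k\ge1$. Put

$$
D_k:=\lambda\|(d_k,e_k)\|_\lambda^2,\qquad\Delta_k:=\lambda^2|d_k|^2\le D_k,\qquad c:=\frac1{16K^2},\qquad E_k:=L_k+\tfrac12\Delta_k+cD_k,
$$

and $\mathcal B:=\{\|u\|\le R,\ \|w\|_\lambda\le R\sqrt\lambda\}$. We shall choose first $R$ and then $\lambda$ large. In this step, the constants $C$ are independent of $k$, $R$ and $\lambda$.

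For the first iterate,

$$
a(u_0;d_1,v)-(Gw_1-Gw_0,v)=(Gw_0-f_0,v).
$$

Together with (2.5b) for $k=0$, Lemma 2.2 gives

$$
D_1\le2K^2|Gw_0-f_0|^2+C/\lambda.\tag{2.16}
$$

Thus $\|u_1\|\le C$, $\|w_1\|_\lambda\le C\sqrt\lambda$ and $|f_1|\le C$. By (2.11), also $|b(d_1,u_1,w_1)|\le C\eta$. Hence $E_1\le C$, and $x_0,x_1\in\mathcal B$ if $R$ is large.

Suppose that $k\ge1$, $x_0,\dots,x_k\in\mathcal B$ and $E_k\le E_1$. Apply Lemma 2.2 to (2.5), estimating the right-hand sides by (2.6) and (2.11). This gives

$$
\|(d_{k+1},e_{k+1})\|_\lambda\le K\sqrt\lambda\,|d_k|+C\eta R\,\|(d_k,e_k)\|_\lambda.
$$

Put $\omega:=\min(c/2,1/3)$. For $\lambda$ large in terms of $R$ we obtain

$$
D_{k+1}\le2K^2\Delta_k+\omega^2D_k.\tag{2.17}
$$

We claim that $x_{k+1}\in\mathcal B$. For $\lambda$ large,

$$
|b(d_k,u_k,w_k)|\le C\eta R^2D_k^{1/2}\le1+\tfrac c2D_k.
$$

Therefore $J(u_k,f_k)+\frac\varepsilon2|w_k|^2+\frac c2D_k\le E_1+1\le C$. If $\varepsilon=0$, then $w_k=f_k$. So in both cases of (2.9) we have $|f_k|+|w_k|+D_k\le C$, and then $\|u_k\|\le C$ by (2.4a). Testing the equation (2.4b) for $w_k$ by $w_k$ gives

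$$
\nu\|w_k\|^2\le C\|w_k\|+\lambda\Delta_k^{1/2}|w_k|+C\eta R^3\lambda.
$$

Once $\eta R^3\le1$, this yields $\|w_k\|_\lambda\le C\sqrt\lambda$. By (2.17), $D_{k+1}\le C$. Consequently

$$
\|u_{k+1}\|\le\|u_k\|+(D_{k+1}/\lambda)^{1/2}\le C,\qquad\|w_{k+1}\|_\lambda\le\|w_k\|_\lambda+(\lambda D_{k+1})^{1/2}\le C\sqrt\lambda.
$$

As $C$ is independent of $R$, we may take $R\ge C$, and the claim follows.

Now (2.11) bounds the trilinear terms in (2.7) by $C\eta R(D_{k+1}+D_k)$. For $\lambda$ large we thus have

$$
L_{k+1}+\tfrac12\Delta_{k+1}\le L_k+\omega(D_{k+1}+D_k).
$$

Combining this with (2.17) gives

$$
E_{k+1}+cD_{k+1}\le L_k+3cD_{k+1}+\omega D_k\le L_k+\tfrac38\Delta_k+(3c\omega^2+\omega)D_k\le E_k.
$$

This closes the induction. The finitely many requirements on $\lambda$ do not depend on $k$, and they define $\rho_0$. For fixed $\lambda$ and $k\ge2$, the quantity $D_k$ is equivalent to $\delta_k^2$, because $|g_k|\le|e_k|$. Together with (2.8), this proves (2.15).

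*Step 3: cluster points.* The iterates are bounded, so $E_k$ is bounded below and $\sum\delta_k^2<\infty$. By (2.6), $\|\mathcal L'(x_k)\|_*\le C\delta_k$ and $f_k-Pw_k\to0$. The identity $x_k=\mathcal T^{-1}(\mathcal L'(x_k)-\mathcal K(x_k))$ shows that weakly convergent subsequences converge strongly. This proves (i).

*Step 4: the whole sequence.* Suppose (2.12) holds in a neighbourhood $U$ of a cluster point $x_*$. For large $k$, the numbers $\mathcal E_k:=E_k-\mathcal L(x_*)$ decrease to $0$. If one of them vanishes, the sequence is eventually constant. Otherwise, for large $k$ with $x_k\in U$, (2.12) and (2.15) give

$$
\mathcal E_k^\theta\le C(\delta_k+\delta_k^{2\theta})\le C\delta_k.
$$

By concavity,

$$
\mathcal E_k^{1-\theta}-\mathcal E_{k+1}^{1-\theta}\ge(1-\theta)\mathcal E_k^{-\theta}c_0\delta_{k+1}^2\ge\frac{\delta_{k+1}^2}{C\delta_k}.
$$

Hence $2\delta_{k+1}\le\delta_k+C(\mathcal E_k^{1-\theta}-\mathcal E_{k+1}^{1-\theta})$. As long as $x_k,\dots,x_l\in U$, summation yields

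$$
\sum_{i=k+1}^{l+1}\delta_i\le\delta_k+C\mathcal E_k^{1-\theta}.
$$

Choose $k$ so that both $\|x_k-x_*\|$ and the right-hand side are small. By induction, the sequence never leaves $U$, and $\sum\delta_i<\infty$. If $\theta=\frac12$, the tails $\Sigma_k:=\sum_{i>k}\delta_i$ satisfy $\Sigma_k\le C\delta_k=C(\Sigma_{k-1}-\Sigma_k)$, so they decay geometrically.

Assertions (ii) and (iii) now follow from Lemma 2.3(i) and (ii). For (iv), testing (2.2) by $u$ and $w$ shows that all critical points lie in $\mathcal B$. Moreover $2NWc_d^2\le2\Lambda_W<1$, so Lemma 2.3(iii) applies. $\Box$

For general constraints at large Reynolds numbers, it remains to remove the penalization.

**Proposition 2.5** *Let (2.1) hold, let $(u_0,f_0)$ be feasible for $(\mathcal P)$, and let $w_0=0$. For each $\varepsilon>0$, let $(u_\varepsilon,f_\varepsilon,w_\varepsilon)$ be a cluster point obtained in case (B), with $\rho$ sufficiently large depending on $\varepsilon$. Every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon\to u$ in $V$ and $f_\varepsilon\rightharpoonup f$ in $L^2$, with $(u,f)$ feasible for $(\mathcal P)$. Moreover, one of the following holds.*

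*(a) $w_\varepsilon\to w$ in $V$, $f_\varepsilon\to f$ in $L^2$, and $(u,f,w)$ is critical for $(\mathcal P)$.*

*(b) The constraints are degenerate at $(u,f)$: some $z\in V\setminus\{0\}$ satisfies $a(u;v,z)+b(v,u,z)=0$ for all $v\in V$ and $(z,\tilde f-f)\le0$ for all $\tilde f\in\mathcal F_{\rm ad}$.*

**Proof.** The triple $(u,f,s)=(u_0,f_0,0)$ is feasible for the first subproblem. Hence

$$
J(u_1,f_1)+\tfrac\varepsilon2|w_1|^2+\tfrac\rho2|d_1|^2\le J(u_0,f_0).
$$

Using also (2.16) and $|b(d_1,u_1,w_1)|\le C\eta$, we get for large $\rho$

$$
J(u_\varepsilon,f_\varepsilon)+\tfrac\varepsilon2|w_\varepsilon|^2=\lim_kE_k\le E_1\le2J(u_0,f_0)+\tfrac18|P(0)-f_0|^2+1.
$$

The bound is independent of $\varepsilon$. Thus $f_\varepsilon$ is bounded, $\varepsilon w_\varepsilon\to0$ in $L^2$, and $u_\varepsilon$ is bounded in $V$. Along a weakly convergent subsequence, all terms of the state equation other than $\nu Au_\varepsilon$ converge strongly in $V^*$. This gives the first assertion.

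If $w_\varepsilon$ has a bounded subsequence, the same argument applied to the adjoint equation in (2.2), together with $f_\varepsilon=Pw_\varepsilon$, gives (a). Otherwise, divide the adjoint equation and the inequality $(w_\varepsilon-f_\varepsilon,\tilde f-f_\varepsilon)\le0$ by $\|w_\varepsilon\|$. A subsequence of $w_\varepsilon/\|w_\varepsilon\|$ then converges strongly in $V$ to a unit vector $z$ satisfying (b). $\Box$

**Remark 2.6** The uniqueness condition of [3], namely $|f|<\nu^2/(N_2N_4^2)$ on $\mathcal F_{\rm ad}$, implies $\kappa<1$. Indeed, $\|\cdot\|_*$ attains its maximum on the weakly compact set $\mathcal F_{\rm ad}$. The inequality $\Lambda<\frac12$ then holds if $\alpha,\beta$ are small in terms of the other data, or if $\kappa,R_d$ are. So either half of the smallness conditions in [3] already gives linear convergence of the original iteration, from any initial guess.

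## 3 The conceptual algorithm without stabilization

Let $\mathcal F_{\rm ad}=L^2$ and $\varepsilon=\rho=\sigma=0$, as in the computations of [3]. Then $f_k=w_k$ for $k\ge1$, $\lambda=\sqrt\alpha$, and (2.4) defines the mapping $M:x_k\mapsto x_{k+1}$ of [3]. A large tracking term can take over the role of the proximal term.

**Proposition 3.1** *Let $\nu>0$, $\beta\ge0$, $R_0>0$ and $u_d\in L^2$. If $n=3$, assume also $\Pi u_d\in D(A^{1/4})$. For all sufficiently large $\alpha$ there is a closed ball $\mathcal D$ in $(X,\|\cdot\|_\lambda)$ with the following properties.*

*(i) $M$ maps both $\mathcal D$ and $\{\|u\|+\|w\|\le R_0\}$ into $\mathcal D$.*

*(ii) $M$ is a contraction on $\mathcal D$, with a factor tending to $0$ as $\alpha\to\infty$. If $\Pi u_d\in V$, the factor is $O(\alpha^{(n-4)/8})$.*

*(iii) The fixed point $x_*=(u_*,w_*)\in\mathcal D$ gives, with $f_*=w_*$, the unique global minimizer of $(\mathcal P)$.*

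**Proof.** Here the constants $C$ do not depend on $\alpha$. Let $c_i$ be the coefficients of $\Pi u_d$ in the orthonormal Stokes basis, and let $y$ be the part of this expansion with $\mu_i\le\lambda$. Then

$$
\eta^2\big(\|y\|^2+\lambda|\Pi u_d-y|^2\big)=\sum_i\lambda^{n/2-2}\min(\mu_i,\lambda)\,c_i^2.
$$

Each term tends to $0$ as $\lambda\to\infty$ and is bounded by $\mu_i^{n/2-1}c_i^2$, which is summable. Hence

$$
\tau:=\eta\big(1+\|y\|+\sqrt\lambda\,|\Pi u_d-y|\big)\to0,
$$

and $\tau=O(\eta)=O(\alpha^{(n-4)/8})$ if $\Pi u_d\in V$. We also have $\|y\|_{L^4}^2\le C\|y\|_{L^n}\|y\|\le C\|y\|$. For $n=3$ this uses $D(A^{1/4})\subset L^3$, which follows by interpolation from $V\subset L^6$.

Let $(u,w)=M(\bar u,\bar w)$. The pair $(u-y,w)$ satisfies the equations of Lemma 2.2 with $\Gamma=w$ and

$$
\ell_1(v)=-\nu(\!(y,v)\!)-b(\bar u,y,v),\qquad\lambda\ell_2(v)=\lambda^2(\Pi u_d-y,v)-\beta(\!(y,v)\!)-b(v,\bar u,\bar w).
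$$

If $\|\bar u\|+\|\bar w\|\le R_0$, this gives $\|(u-y,w)\|_\lambda\le C_1\tau/\eta$. If instead $\|(\bar u-y,\bar w)\|_\lambda\le R$, we write $b(\bar u,y,v)=b(\bar u-y,y,v)-b(y,v,y)$ and use (2.11). After enlarging $C_1$ independently of $R$,

$$
\|(u-y,w)\|_\lambda\le C_1\tau/\eta+C\eta(\|y\|+R)R.
$$

Take $R:=2C_1\tau/\eta$, and let $\mathcal D$ be the ball of radius $R$ about $(y,0)$. Since $\eta(\|y\|+R)\le C\tau\to0$, assertion (i) follows.

Let $x_i=M\bar x_i$ for $i=1,2$, with differences $(d,e)=x_1-x_2$ and $(\bar d,\bar e)=\bar x_1-\bar x_2$. Then

$$
\begin{aligned}
a(\bar u_1;d,v)-(e,v)&=-b(\bar d,u_2,v),\\
a(\bar u_1;v,e)+q(d,v)&=-b(\bar d,v,w_2)-b(v,\bar d,\bar w_1)-b(v,\bar u_2,\bar e).
\end{aligned}
$$

With $[x]:=\|u\|+\|w\|/\lambda$, Lemma 2.2 and (2.11) give

$$
\|M\bar x_1-M\bar x_2\|_\lambda\le C\eta\big([\bar x_1]+[\bar x_2]+[M\bar x_2]\big)\|\bar x_1-\bar x_2\|_\lambda.\tag{3.1}
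$$

On $\mathcal D$ we have $\eta[x]\le C\tau$, which proves (ii).

Finally, let $(u,f)$ be feasible for $(\mathcal P)$, and put $d:=u-u_*$ and $g:=f-f_*$. By (2.2),

$$
J(u,f)-J(u_*,f_*)=\tfrac12q(d,d)+\tfrac12|g|^2+b(d,d,w_*).
$$

The difference of the state equations gives $\nu\|d\|^2=(g,d)-b(d,u_*,d)\le|g||d|+C\tau\|d\|_\lambda^2$. For small $\tau$, therefore, $\lambda\|d\|_\lambda^2\le C(\alpha|d|^2+|g|^2)$. It follows that

$$
|b(d,d,w_*)|\le C\tau\lambda\|d\|_\lambda^2\le\tfrac14\big(\alpha|d|^2+|g|^2\big)
$$

for large $\alpha$, and (iii) is proved. $\Box$

**Remark 3.2** These optimal flows need not be small. Since $\eta\sqrt\lambda\ge1$, the proof gives $|u_*-\Pi u_d|\le C\tau\to0$, and no relation between $u_d$ and $\nu$ was imposed.

## 4 The algorithm with a discretization

Let $V_h\subset V$ be finite-dimensional subspaces with $\operatorname{dist}(v,V_h)\to0$ as $h\to0$ for every $v\in V$. We seek $u_{k+1},w_{k+1}\in V_h$ satisfying (2.4) for all $v\in V_h$, and keep $\mathcal F_{\rm ad}$ unchanged. In the setting of Section 3 this defines a mapping $M_h:X\to V_h^2$. In that setting, the second assertion below answers the question from [3, Remark 3.4] of whether one may refine the discretization while iterating.

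**Proposition 4.1** *(i) For the zero initial guess, assertions (i), (ii) and (iv) of Proposition 2.4 hold for the discrete iteration and the discrete problem, under the same hypotheses and with $\Lambda$ and $\rho_0$ independent of $h$.*

*(ii) Under the assumptions of Proposition 3.1, let $\alpha$ be sufficiently large and $\|u_0\|+\|w_0\|\le R_0$. There is $\bar h>0$ such that, whenever $h_k\le\bar h$, the iterates $x_{k+1}:=M_{h_k}x_k$ satisfy*

$$
\|x_{k+1}-x_*\|_\lambda\le\tfrac12\|x_k-x_*\|_\lambda+C_\alpha\operatorname{dist}(x_*,V_{h_k}^2),\qquad k\ge1.
$$

*In particular, $x_k\to x_*$ strongly in $X$ if $h_k\to0$.*

**Proof.** The estimates behind (i) use only (1.1) and test functions which now belong to $V_h$. They therefore hold with the same constants.

For (ii), Lemma 2.2 on $V_h$ is a stability estimate, uniform in $h$, for the linear system defining $M_h\bar x$. By Galerkin orthogonality,

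$$
\|M_h\bar x-M\bar x\|_\lambda\le C(\alpha,\bar x)\operatorname{dist}(M\bar x,V_h^2).
$$

Let $R$ be the radius of $\mathcal D$. Choose $\bar h$ so that this error is at most $R$ for $\bar x\in\{x_0,x_*\}$ and $h\le\bar h$. Then $\|x_1-x_*\|_\lambda\le3R$.

Estimate (3.1) also holds for $M_h$. If $\|x_k-x_*\|_\lambda\le3R$, we apply it with $\bar x_1=x_k$ and $\bar x_2=x_*$ to get

$$
\|M_{h_k}x_k-M_{h_k}x_*\|_\lambda\le C\tau\|x_k-x_*\|_\lambda\le\tfrac12\|x_k-x_*\|_\lambda.
$$

The triangle inequality gives the asserted estimate, and also $\|x_{k+1}-x_*\|_\lambda\le3R$. Induction completes the proof. $\Box$

## 5 A test example

With control constraints, the original iteration can fail for a large target, however small the admissible controls are.

**Proposition 5.1** *Let $\nu,\alpha,R_1>0$ and $\beta\ge0$. There are a segment $\mathcal F_{\rm ad}\subset\{|f|\le R_1\}$ and a smooth $u_d$ such that the iteration with $\varepsilon=\rho=\sigma=0$ and $u_0=w_0=0$ produces $f_k=(-1)^{k+1}f_1\ne0$ for all $k\ge1$.*

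**Proof.** We first construct smooth, solenoidal, compactly supported fields $y,\psi$ with

$$
(\!(y,\psi)\!)=0,\qquad b(y,y,\psi)=1.
$$

Take such a field $v\ne0$ supported in a small ball, and another one, $y'$, equal to the first unit vector near that ball. Then $b(y',v,\partial_1v)+b(v,y',\partial_1v)=|\partial_1v|^2>0$. By polarization, $b(y,y,\partial_1v)\ne0$ for some $y\in\{y',v,y'+v\}$. Since $b(y,y,y)=0$, we obtain $\psi$ by subtracting a multiple of $y$ from $\partial_1v$ and rescaling.

For small $r>0$ put

$$
\phi:=-\nu\Delta y,\qquad\mathcal F_{\rm ad}:=\{t\phi;\ |t|\le r\},\qquad u_d:=-\frac\nu\alpha\Delta(r^{-2}\psi+y).
$$

Then $f_k=t_k\phi$, where $t_k$ is the projection of $(w_k,\phi)/|\phi|^2$ onto $[-r,r]$. The $O$-terms below are uniform in $k$ and, for vector fields, refer to the norm of $V$.

By (2.4a), $\|u_k\|\le r\|y\|$, and hence $u_k=t_ky+O(r^2)$ for $k\ge1$. Equation (2.4b) reads

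$$
\nu(\!(w_{k+1}-r^{-2}\psi-y,v)\!)=-q(u_{k+1},v)-b(u_k,v,w_{k+1})-b(v,u_k,w_k).\tag{5.1}
$$

Testing by $w_{k+1}$ gives $\|w_{k+1}\|\le Cr^{-2}+Cr\|w_k\|$, so $w_k=O(r^{-2})$. Then (5.1) shows that $w_k=r^{-2}\psi+O(r^{-1})$ for $k\ge1$. Taking $v=y$ in (5.1), we obtain

$$
(w_1,\phi)=\nu\|y\|^2+O(r),\qquad(w_{k+1},\phi)=-2t_kr^{-2}+O(1)\quad(k\ge1).
$$

For small $r$, the first relation gives $t_1=r$. The second shows that $t_k=\pm r$ implies $t_{k+1}=\mp r$. $\Box$
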